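\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Wb}{W_{\rm bias}}

\begin{document}

\begin{frontmatter}
\title{Robust Dispatch of a Fixed Micro Gas Turbine Under $r$ Demand Spikes:\\
The Exponent $2^{r-1}$ Is Optimal for Exact Linear Programs and, Under SETH, for Exact Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

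\begin{abstract}
Sharf et al.\ showed that a finite-state micro gas turbine with convex tariffs can be dispatched efficiently when the demand lies in the Minkowski sum of a box and one weighted $\ell^1$-ball, which models one demand spike. We determine how far this extends to $r$ spikes, each with its own weighted $\ell^1$-ball. For a fixed turbine, fixed $r$ and horizon $T$, we solve the problem in $O(T^{2^{r-1}}\log T)$ operations and give an exact linear programming formulation of the same size. We then show that the exponent cannot be lowered for any $r\ge2$, even for one two-state turbine and a time-independent purchase price. With no complexity assumption, exact linear programs need $T^{2^{r-1}-o(1)}$ inequalities in the worst case, and decompositions into shortest-path problems need $\Omega(T^{2^{r-1}})$ problems. Under the strong exponential time hypothesis (SETH), no exact algorithm runs in time $O(T^{2^{r-1}-\epsilon})$. The exponent therefore doubles with each spike, although at most $(2T)^r$ demand profiles are relevant. The case of one power spike and one heat spike already has exponent two, and the problem with at most $\log_2T$ spikes is strongly NP-hard.
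\end{abstract}
\end{frontmatter}

\section{Introduction}
A micro gas turbine (MGT) that supplies combined heat and power is conveniently modeled by a finite set of states and transitions. Its economic dispatch (ED) is then a shortest-path problem \cite{Rist2017}. Robust shortest-path problems are NP-hard in general \cite{Yu1998}, so uncertain demand must be modeled with care. Sharf, Romm, Palman, Zelazo and Cukurel \cite{Sharf2021} found a tractable model: add a box, for a persistent forecast error, to a weighted $\ell^1$-ball, for a short spike. In this paper, we ask how far this construction can be carried by adding further balls.

\subsection{Several Sources of Demand Spikes}
When tariffs are convex, the worst case in the model of \cite{Sharf2021} spends the whole $\ell^1$-budget on one commodity at one time. The robust cost of a schedule is then a sum of edge weights plus a maximum of edge weights. Trying each possible value of the maximum as a threshold reduces robust ED to $|\E|$ shortest-path problems, where $\E$ is the edge set of the dispatch graph.

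A consumer may have several unrelated loads that can surge, such as a vehicle charger, a chiller and a hot-water system. The possible size of each surge has its own dependence on time. Allowing one spike from each of $r$ sources gives a Minkowski sum of $r$ differently weighted $\ell^1$-balls. Only $(2T)^r$ demand profiles then need to be considered over a horizon of $T$ steps. One might therefore expect an algorithm with one threshold per source, whose running time has degree about $r$.

\subsection{Threshold Algorithms and Their Limits}
Earlier work supports this expectation. Objectives combining a sum and a maximum were studied by Minoux \cite{Minoux1989}. Bertsimas and Sim \cite{Bertsimas2003} reduced problems with linear costs and one uncertainty budget to linearly many nominal problems. Poss \cite{Poss2018} allowed several budget constraints, and the degree of the resulting polynomial is linear in their number. Goerigk and Lendl \cite{Goerigk2021} studied budgets on disjoint groups of items, and proved hardness results for an unbounded number of groups. In these robust models the cost is linear in the uncertain vector. In ED, by contrast, spikes that are harmless separately can be expensive when they coincide.

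Concerning lower bounds, threshold enumeration amounts to maintaining a distance while edges are inserted. Saha et al.\ \cite{Saha2024} proved a quadratic bound for that task in general graphs, conditional on a hypothesis about minimum-weight cliques that we do not use. Their graphs have unbounded width, whereas a fixed turbine gives a graph of bounded width. We know of no earlier bound that determines the degree of robust ED as a function of the number of spikes.

\subsection{Contributions}
Let $K=2^{r-1}$, with $r$ fixed, and assume that the tariffs are finite, convex and non-decreasing. We show that $|\E|^K$ shortest-path problems suffice for any turbine (Theorem \ref{thm.upper}). For a fixed turbine, we obtain an algorithm and an exact linear program (LP) of size $O(T^K\log T)$ (Theorem \ref{thm.fixed}).

Our main results are matching lower bounds. They hold for every $r\ge2$ and use a single two-state turbine, with a purchase price that depends on the instance but not on time.
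\begin{itemize}
\item[i)] Writing the robust cost as a minimum of shortest-path objectives can require $\Omega(T^K)$ of them (Theorem \ref{thm.list}).
\item[ii)] An exact $O(T^{K-\epsilon})$-time algorithm would solve Max-SAT exponentially faster than exhaustive search, contradicting SETH. When $r$ is part of the input, the problem is strongly NP-hard even for $r\le\log_2T$ (Theorem \ref{thm.time}).
\item[iii)] An exact LP can require $T^{K-o(1)}$ inequalities, whatever auxiliary variables it uses (Theorem \ref{thm.lp}).
\end{itemize}
Statements i) and iii) are unconditional. The new ingredient is a construction in which $r$ spikes store $2^{r-1}$ independent numbers that the turbine can read repeatedly. For ii), we combine it with the variable-splitting method of \cite{Williams2005,Patrascu2010}. For iii), we use the rectangle-covering argument of Yannakakis \cite{Yannakakis1991}. The matrix that we cover is modeled on the separation between rank and nonnegative rank of Kwan, Sauermann and Zhao \cite{Kwan2022}, and we analyze it by a density argument from \cite{Goos2016}.

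Section \ref{sec.model} fixes the model. Section \ref{sec.upper} proves the upper bounds, and Section \ref{sec.lower} proves the lower bounds.

\paragraph*{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, and $\bar S=[r]\setminus S$ for $S\subseteq[r]$. The $i$-th unit vector is $\mathbf e_i$. Constants in asymptotic notation may depend on $r$ unless stated otherwise. The exponential time hypothesis (ETH) says that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH says that for every $\delta<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{\delta n})$ \cite{Impagliazzo2001}.

\section{Turbine Models, Spike Budgets, and Exact Formulations}\label{sec.model}
This section recalls the dispatch model of \cite{Rist2017,Sharf2021}, adds several spikes to it, and defines the formulations whose size we bound.

\subsection{Economic Dispatch as a Path Problem}
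A turbine has a finite state space $\X$ and finite control sets $\U(x)$. Applying $u\in\U(x)$ in state $x$ leads to a state $f(x,u)$, incurs a fuel cost, and generates given amounts of power and heat. We let each transition take one step. Longer transitions can be subdivided, with schedules required to begin and end in original states, and this does not affect our arguments.

The dispatch graph $\G=(\V,\E)$ has vertices $(t,x)$ for $0\le t\le T$. For each step $t\in[T]$ and each pair $(x,u)$, it has an edge $(t-1,x)\to(t,f(x,u))$. A \emph{schedule} is a path $\pi$ from time $0$ to time $T$, and $\chi^\pi\in\{0,1\}^\E$ is its incidence vector.

A demand profile $\xi\in\R^{2T}$ has a power coordinate and a heat coordinate for each step. If the turbine generates an amount $o$ in coordinate $i$, the utility charges $C_i(\xi_i-o)$. The weight $w_e(\xi)$ of an edge is its fuel cost plus the two utility charges of its step. As in the treatment of spikes in \cite{Sharf2021}, we need convexity.

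\begin{assump}\label{as.convex}
Each tariff $C_i:\R\to\R$ is convex and non-decreasing.
\end{assump}

\subsection{Uncertainty Sets with $r$ Spikes}
Let $\Delta_{j,i}\ge0$ be the largest spike that source $j\in[r]$ can cause in coordinate $i$, and put
\begin{align*}
\W_j={\rm conv}\{\pm\Delta_{j,i}\mathbf e_i: i\in[2T]\}.
\end{align*}
For positive sizes, this is the weighted $\ell^1$-ball defined by $\sum_i|\xi_i|/\Delta_{j,i}\le1$. Let $\W_\infty$ be a box around the forecast, with upper corner $\bar\xi$. We consider the uncertainty set
\begin{align}\label{eq.set}
\W=\W_\infty+\W_1+\cdots+\W_r.
\end{align}
The robust ED problem is to find a schedule minimizing
\begin{align*}
J(\pi)=\max_{\xi\in\W}\sum_{e\in\pi}w_e(\xi).
\end{align*}
For $r=1$, the set \eqref{eq.set} is the mixed uncertainty set of \cite{Sharf2021}.

\subsection{Decompositions and Linear Programs}
The first notion below describes what threshold enumeration produces. The second is considerably more general.

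\begin{defn}
A \emph{shortest-path decomposition} of size $R$ consists of constants $\beta_1,\ldots,\beta_R$ and edge weights $w^1,\ldots,w^R:\E\to\R\cup\{\infty\}$ such that every schedule satisfies
\begin{align*}
J(\pi)=\min_{i\in[R]}\Big\{\beta_i+\sum_{e\in\pi}w^i(e)\Big\}.
\end{align*}
\end{defn}

\begin{defn}
An \emph{exact LP} of size $R$ is a system of $R$ linear inequalities and any number of linear equations, whose solution set has as an affine image the polyhedron
\begin{align*}
Q={\rm conv}\{(\chi^\pi,z):\ \pi\text{ a schedule},\ z\ge J(\pi)\}.
\end{align*}
\end{defn}

An exact LP solves robust ED with no integrality gap, and continues to do so when arbitrary edge costs are added to the objective. Descriptions of convex hulls of this kind are also the basis of convex hull pricing \cite{Schiro2016}.

\section{Robust Economic Dispatch with Several Spikes}\label{sec.upper}
Throughout this section, Assumption \ref{as.convex} is in force.

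\subsection{Worst-Case Demand Profiles}
Put $\Wb(e)=w_e(\bar\xi)$. For a nonempty set $S\subseteq[r]$, the largest extra cost caused on $e$ by a joint spike of the sources in $S$ is
\begin{align*}
W_S(e)=\max_{i\in[2T]}w_e\Big(\bar\xi+\sum_{j\in S}\Delta_{j,i}\mathbf e_i\Big)-\Wb(e).
\end{align*}
Only the two coordinates of the step of $e$ matter in this maximum. For a schedule $\pi$, let $\alpha^\pi_S=\max_{e\in\pi}W_S(e)$. Given numbers $\alpha_S$ indexed by the nonempty subsets of a set $U$, let $\hat\alpha(U)$ be the maximum of $\sum_{S\in\mathcal P}\alpha_S$ over all partitions $\mathcal P$ of $U$. We set $\hat\alpha(\emptyset)=0$.

\begin{lem}\label{lem.partition}
The maximum defining $J(\pi)$ is attained at a profile $\bar\xi+\sum_j\Delta_{j,i(j)}\mathbf e_{i(j)}$, which places each source $j$ at one coordinate $i(j)$. Moreover,
\begin{align}\label{eq.partition}
J(\pi)=\sum_{e\in\pi}\Wb(e)+\hat\alpha^\pi([r]).
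\end{align}
\end{lem}
\begin{proof}
The cost of $\pi$ is convex and non-decreasing in $\xi$. By convexity, each summand in \eqref{eq.set} can be taken to be a vertex of its set. By monotonicity, we can take the upper corner of the box and positive signs in the balls. This proves the first claim.

Let $\phi_i(s)$ be the increase in the cost of $\pi$ when coordinate $i$ is raised by $s\ge0$ above $\bar\xi_i$. Increases in different coordinates add up. Grouping the sources by their coordinates gives a partition of $[r]$, and proves ``$\le$'' in \eqref{eq.partition}.

Conversely, take any partition and place each block $S$ at a coordinate attaining $\alpha_S^\pi$. Since $\phi_i$ is convex and $\phi_i(0)=0$, we have $\phi_i(s+s')\ge\phi_i(s)+\phi_i(s')$ for $s,s'\ge0$. The increase is therefore at least $\sum_S\alpha_S^\pi$, even if several blocks share a coordinate.
\end{proof}

The next example shows that any set of sources can be singled out. It is the building block of our lower bounds.

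\begin{exam}\label{ex.test}
Consider a coordinate with tariff $\Lambda\max\{s,0\}$ and demand $\ell-(|S|-1)a$, where $0<a\le1$. Suppose that the sources in $S$ have spike size $a$ there, and all others have size zero. If the turbine generates $\ell$, the utility charges $\Lambda a$ when all sources in $S$ are placed at this coordinate, and nothing otherwise. If the turbine generates at least $\ell+1$, the utility never charges anything.
\end{exam}

\subsection{An Algorithm with $2^{r-1}$ Thresholds}
Formula \eqref{eq.partition} contains $2^r-1$ maxima, but about half of them can be merged into one. Let $\alpha$ assign a threshold to each of the $K-1$ nonempty subsets of $[r-1]$. Let $\G_\alpha$ consist of the edges with $W_S(e)\le\alpha_S$ for all these subsets, and define
\begin{align*}
W^\alpha(e)=\max_{U\subseteq[r-1]}\big\{W_{\bar U}(e)+\hat\alpha(U)\big\}.
\end{align*}
For fixed $\alpha$, the inner loop of Algorithm \ref{alg.main} is the threshold method of \cite{Sharf2021}, with $W^\alpha$ as the spike cost.

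\begin{algorithm}
\caption{Robust ED with $r$ Spikes}\label{alg.main}
{\bf Input:} A dispatch graph and a set $\W$ as in \eqref{eq.set}.\\
{\bf Output:} A schedule minimizing $J$.
\begin{algorithmic}[1]
\For{each $\alpha$ with $\alpha_S\in\{W_S(e):e\in\E\}$ for all nonempty $S\subseteq[r-1]$}
\For{each $\beta\in\{W^\alpha(e):e\in\G_\alpha\}$}
\State Using only edges of $\G_\alpha$ with $W^\alpha(e)\le\beta$, find a schedule of least total $\Wb$, if one exists.
\State Record it, with value $\beta$ plus its total $\Wb$.
\EndFor
\EndFor
\State {\bf return} a recorded schedule of least value.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.upper}
Under Assumption \ref{as.convex}, the pairs $(\alpha,\beta)$ in Algorithm \ref{alg.main} give a shortest-path decomposition of size at most $|\E|^K$. In particular, the algorithm solves robust ED for the set \eqref{eq.set}.
\end{thm}
\begin{proof}
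In a partition of $[r]$, the block containing $r$ has the form $\bar U$ with $U\subseteq[r-1]$. Hence
\begin{align*}
\hat\alpha^\pi([r])=\max_{e\in\pi}\ \max_{U\subseteq[r-1]}\big\{W_{\bar U}(e)+\hat\alpha^\pi(U)\big\}.
\end{align*}
If $\pi$ lies in $\G_\alpha$, then $\hat\alpha^\pi(U)\le\hat\alpha(U)$ for every such $U$. Lemma \ref{lem.partition} then gives
\begin{align}\label{eq.dominate}
J(\pi)\le\sum_{e\in\pi}\Wb(e)+\max_{e\in\pi}W^\alpha(e).
\end{align}
Equality holds for $\alpha_S=\alpha^\pi_S$, which is one of the enumerated choices. There are at most $|\E|^{K-1}$ choices of $\alpha$, and at most $|\E|$ choices of $\beta$ for each.
\end{proof}

For a fixed turbine, the shortest-path problems need not be solved separately. We use the standard device of storing a matrix product in a balanced tree, and then convert the dynamic program into an LP as in \cite{Martin1990}.

\begin{thm}\label{thm.fixed}
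Fix a turbine and $r\ge1$, and suppose that Assumption \ref{as.convex} holds. Robust ED can be solved with $O(T^K\log T)$ arithmetic operations and tariff evaluations. It also has an exact LP of size $O(T^K\log T)$.
\end{thm}
\begin{proof}
Here $|\E|=O(T)$. For each $\alpha$, insert the edges of $\G_\alpha$ in order of increasing $W^\alpha$. Maintain a balanced binary tree whose leaves are the steps. For each pair of states, a node stores the least total $\Wb$ of a path between them over its time interval, using inserted edges only. This matrix is the min-plus product of those of its children. An insertion changes one leaf and its ancestors, so it costs $O(|\X|^3\log T)$ operations. After inserting $e$, record $W^\alpha(e)$ plus the least entry at the root. By \eqref{eq.dominate} and its equality case, the least recorded value is the optimum. One further shortest-path computation recovers a schedule.

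Once the insertion orders are fixed and infinite entries are discarded, this computation is a circuit with $O(T^K\log T)$ binary gates of types $\min$ and $+$. Replace each input $\Wb(e)$ by the point $(\mathbf e_e,\Wb(e))$, and each input $W^\alpha(e)$ by $(0,W^\alpha(e))$. Interpret $+$ as Minkowski sum and $\min$ as the convex hull of the union. By \eqref{eq.dominate} and its equality case, the resulting polytope $Q_0$ satisfies $Q=Q_0+\{(0,z):z\ge0\}$.

To describe $Q_0$, put a nonnegative flow on each wire. The flow $F_g$ of a gate or input $g$ is the total on the wires that use its value, and the output has flow one. At a $\min$ gate, require the flows on its two argument wires to sum to $F_g$. At a $+$ gate, require each to equal $F_g$. Map a feasible flow to $\sum_gF_g\zeta_g$, where $g$ ranges over the inputs and $\zeta_g$ is the point of $g$.

Every point generated by choosing arguments at the $\min$ gates lies in the image, as we can count the uses of each wire. Thus the image contains $Q_0$. Conversely, given a flow, define $\zeta_g$ at each gate as the sum of its arguments' points for $+$, and as their flow-weighted average for $\min$ (either argument if $F_g=0$). Then $\zeta_g$ lies in the polytope of $g$. Also, $F_g\zeta_g$ is the sum of the arguments' points multiplied by their wire flows. Summing these identities over the gates shows that the image of the flow is the output's point, which lies in $Q_0$.
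\end{proof}

\section{Lower Bounds for a Two-State Turbine}\label{sec.lower}
From now on, $r\ge2$. We first construct a family of instances and compute their costs, and then derive the three lower bounds.

\subsection{The Turbine, the Tariff and the Demands}\label{sec.construction}
The turbine $\mathcal M$ has two states $\sigma\in\{-1,+1\}$, which can be thought of as valve positions. At each step it selects a \emph{load} $u\in\{0,1,2,3\}$, and generates $u$ units of power and $u$ units of heat. At load $0$, it pays nothing and may keep or change its state. At a positive load, it keeps its state and pays
\begin{align}\label{eq.fuel}
3u+\sigma(-1)^u.
\end{align}
The fuel costs of the loads $1,2,3$ are thus $2,7,8$ in one state and $4,5,10$ in the other. Every tariff is $\Lambda\max\{s,0\}$ for a single price $\Lambda$. The box $\W_\infty$ is a single point, and the forecast heat demand is zero.

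An instance is built from integers $N,L\ge1$ and arbitrary predicates $g_{ij}:\{0,\ldots,N-1\}\to\{0,1\}$, for $i\in[L]$ and $j\in[K]$. These define $L$ \emph{conjunctions}
\begin{align*}
\varphi_i(p)=\prod_{j=1}^Kg_{ij}(p_j),\qquad p\in\{0,\ldots,N-1\}^K.
\end{align*}
Our aim is to make robust ED equivalent to maximizing $\sum_i\varphi_i(p)$.

\paragraph*{Storing $K$ numbers}
Let $\Sets$ be the family of nonempty proper subsets of $[r]$. List the nonempty subsets of $[r-1]$ as $S_1,\ldots,S_{K-1}$, with $S_{K-1}=[r-1]$, and put $S_K=\{r\}$. The family $\Sets$ consists of the $K-1$ complementary pairs $S_j,\bar S_j$ with $j<K$. Let $Y=3N$. For $y\in\{0,\ldots,Y\}^\Sets$, define
\begin{align*}
v(y)=\max_{S\in\Sets}(y_S+y_{\bar S}),\qquad p_j(y)=y_{S_j}\bmod N.
\end{align*}
Summing over the pairs gives
\begin{align}\label{eq.balance}
\sum_{S\in\Sets}y_S\le(K-1)v(y).
\end{align}
Every tuple $p$ equals $p(y^p)$ for a vector $y^p$ that attains equality in \eqref{eq.balance}. Indeed, for $j<K$ we can take
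\begin{align*}
y^p_{S_j}=p_j,\qquad y^p_{\bar S_j}=N+p_{K-1}+p_K-p_j.
\end{align*}
These entries lie in $\{0,\ldots,Y\}$, all pairs have the same sum, and $y^p_{S_K}=N+p_K$.

\paragraph*{Steps and windows}
Each step $t$ has a \emph{level} $\ell_t\in\{0,1,2,3\}$. Some steps are \emph{tests}, and carry a label $(S,c)$ with $S\in\Sets$ and $0\le c\le Y$. The horizon consists of $2L$ consecutive \emph{windows}, indexed by $(i,\kappa)$ with $i\in[L]$ and $\kappa\in\{0,K-1\}$. They may be followed by any number of steps of level $0$. Each window begins with one step of level $0$, after which it contains:
\begin{itemize}
\item[i)] one test $(S,0)$ of level $3$, for each $S\in\Sets$;
\item[ii)] two tests $(S,c)$, each of level $1$ or $2$, for each $S\in\Sets$ and $c\in[Y]$;
\item[iii)] some steps of level $1$ or $2$ that are not tests.
\end{itemize}
Given $y$, let $u_t(y)=\ell_t+1$ if $t$ is a test $(S,c)$ with $c>y_S$, and let $u_t(y)=\ell_t$ otherwise. Let $Z_{i,\kappa}(y)$ be the sum of $(-1)^{u_t(y)}$ over the steps of positive level in window $(i,\kappa)$. We choose the steps in ii) and iii) so that, for all $y$,
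\begin{align}\label{eq.Z}
Z_{i,\kappa}(y)=4\Big(\sum_{j=1}^Kg_{ij}(p_j(y))-\kappa\Big).
\end{align}

To see that this is possible, raise one entry $y_S$ from $c-1$ to $c$. The right side of \eqref{eq.Z} changes by $-4$, $0$ or $4$, independently of the other entries. On the left, only the two tests $(S,c)$ change. Each contributes a change of $-2$ if its level is $1$, and of $+2$ if its level is $2$. We choose their levels to match the right side. The two sides then differ by a constant integer. We cancel it with the steps in iii), which contribute $-1$ at level $1$ and $+1$ at level $2$. At most $|\Sets|(2Y+1)+4K$ such steps are needed. Before any padding at the end, we have
\begin{align}\label{eq.T}
2^r\le T=O(LKN),
\end{align}
with an absolute implied constant.

\paragraph*{Demands and spike sizes}
Define
\begin{align*}
\theta&=12L(K-1),\qquad \Gamma=rY+1,\\
A(S,c)&=\theta\big(\Gamma(2|S|-1)+c\big),\\
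\Lambda&=20T+4r^2\theta\Gamma.
\end{align*}
A step that is not a test has power demand $\ell_t$. A test $(S,c)$ follows Example \ref{ex.test} with $a=A(S,c)/\Lambda$. That is, its power demand is $\ell_t-(|S|-1)a$, and the sources in $S$ have power spike size $a$. Since $A(S,c)\le2r\theta\Gamma$, we have $ra\le1/2$.

All remaining spike sizes equal $\eta=1/(r\Lambda)$, so each $\W_j$ is a genuine norm ball. The proofs also work for $\eta=0$. All data are ratios of integers bounded by a fixed polynomial in $T$.

\subsection{Schedules and Their Robust Costs}
Call a schedule \emph{admissible} if its load is at least $\ell_t$ at every step. Its \emph{exposure} is the vector $y$ in which $y_S$ is the largest $c$ such that some test $(S,c)$ is run at a load equal to its level. This is well defined, since the tests $(S,0)$ must be run at load $3$.

\begin{lem}\label{lem.spike}
For an admissible schedule with exposure $y$, the robust cost is the fuel cost plus $\theta\big(\Gamma(2r-2)+v(y)\big)$. Every optimal schedule is admissible.
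\end{lem}
\begin{proof}
By Lemma \ref{lem.partition}, each source is placed at one coordinate. First suppose that $\eta=0$. An admissible schedule pays the utility only at tests that are run at their level. By Example \ref{ex.test}, such a test $(S,c)$ costs $A(S,c)$ if all sources of $S$ are placed there, and nothing otherwise. The sets $S$ of the charged tests are pairwise disjoint.

If these sets are a complementary pair, the total charge is at most $\theta(\Gamma(2r-2)+v(y))$, and a suitable placement attains this value. For any other disjoint family in $\Sets$, we have
\begin{align*}
\sum_S(2|S|-1)\le2r-3,
\end{align*}
because the family either misses a source or has at least three members. Its charge is therefore at most
\begin{align*}
\theta\big(\Gamma(2r-3)+rY\big)=\theta\Gamma(2r-2)-\theta.
\end{align*}

Now let $\eta=1/(r\Lambda)$. A placement that charged a complementary pair uses no spike of size $\eta$, so its cost is unchanged. The cost of any other placement rises by at most $r\Lambda\eta=1\le\theta$. The maximum is thus the same.

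An admissible schedule exists and costs at most $10T+2r\theta\Gamma<\Lambda/2$. Any other schedule falls short of the forecast by at least $1/2$ at some step, so it costs at least $\Lambda/2$.
\end{proof}

For the LP bound, we will need to weight the conjunctions. Given $\omega\in[0,1]^L$, define $J_\omega$ in the same way as $J$, except that \eqref{eq.fuel} is replaced by $3u+\omega_i\sigma(-1)^u$ in the two windows with index $i$. Then $J_\omega(\pi)-J(\pi)$ is linear in $\chi^\pi$, and it vanishes when all weights are one.

\begin{prop}\label{prop.encode}
There is an explicitly computable integer $J_0$ for which the function
\begin{align*}
\Psi_\omega(p)=J_0-\sum_{i=1}^L\omega_i\big(4(K-1)+8\varphi_i(p)\big)
\end{align*}
has the following properties.
\begin{itemize}
\item[i)] Every admissible schedule $\pi$ satisfies $J_\omega(\pi)\ge\min_p\Psi_\omega(p)$ for all $\omega\in[0,1]^L$.
\item[ii)] For each $p$, there is an admissible schedule $\pi_p$ with $J_\omega(\pi_p)=\Psi_\omega(p)$ for all $\omega\in[0,1]^L$.
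\end{itemize}
\end{prop}
\begin{proof}
Let $\pi$ be admissible, with exposure $y$. Its load at step $t$ is at least $u_t(y)$. Its state has a constant value $\sigma_{i,\kappa}$ on the steps of positive level in each window. The modified fuel cost increases with the load in either state, so its total is at least
\begin{align*}
3\sum_tu_t(y)+\sum_{i,\kappa}\omega_i\sigma_{i,\kappa}Z_{i,\kappa}(y).
\end{align*}
Each label $(S,c)$ with $c\ge1$ occurs exactly $4L$ times. Hence
\begin{align*}
3\sum_tu_t(y)=3\sum_t\ell_t+12L\sum_{S\in\Sets}(Y-y_S).
\end{align*}
Put $J_0=\theta\Gamma(2r-2)+3\sum_t\ell_t+12LY|\Sets|$. Lemma \ref{lem.spike} gives
\begin{align}\label{eq.main}
J_\omega(\pi)\ge{}&J_0+12L\Big((K-1)v(y)-\sum_{S}y_S\Big)\nonumber\\
&-\sum_{i,\kappa}\omega_i|Z_{i,\kappa}(y)|.
\end{align}
The middle term is nonnegative by \eqref{eq.balance}. For an integer $0\le B\le K$, the sum $|B|+|B-(K-1)|$ is $K+1$ if $B=K$, and $K-1$ otherwise. By \eqref{eq.Z}, it follows that
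\begin{align*}
\sum_\kappa|Z_{i,\kappa}(y)|=4(K-1)+8\varphi_i(p(y)).
\end{align*}
Thus $J_\omega(\pi)\ge\Psi_\omega(p(y))$, which proves i).

For ii), use the loads $u_t(y^p)$. At the first step of each window, move to a state with $\sigma_{i,\kappa}Z_{i,\kappa}(y^p)\le0$. This schedule does not depend on $\omega$ and has exposure $y^p$. It attains equality in both \eqref{eq.main} and \eqref{eq.balance}.
\end{proof}

\subsection{Decompositions and Running Time}
We first show that the number of shortest-path problems in Theorem \ref{thm.upper} is optimal up to a factor depending on $r$.

\begin{thm}\label{thm.list}
Fix $r\ge2$. For all sufficiently large $T$, there is an instance for $\mathcal M$ with horizon $T$ on which every shortest-path decomposition has size $\Omega(T^K)$.
\end{thm}
\begin{proof}
Take $L=1$, any predicates, and $N=\Theta(T)$. For each $p$, let $\rho_p$ be the schedule with loads $u_t(y^p)$ that always stays in state $+1$. We claim that no member of a decomposition attains the minimum for both $\rho_p$ and $\rho_{p'}$ when $p\ne p'$. This gives the bound $N^K$.

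Suppose that some member does. Exchange the second windows of the two schedules to obtain schedules $\rho,\rho'$. Together these use the same edges as $\rho_p,\rho_{p'}$, so evaluating that member gives
\begin{align*}
J(\rho)+J(\rho')\le J(\rho_p)+J(\rho_{p'}).
\end{align*}
The total fuel cost is unchanged. Since each window contains every label, both new schedules have exposure $y=\max\{y^p,y^{p'}\}$, taken entrywise. Lemma \ref{lem.spike} now gives $2v(y)\le v(y^p)+v(y^{p'})$. However, $y^p\ne y^{p'}$, so \eqref{eq.balance} yields
\begin{align*}
2(K-1)v(y)\ge2\sum_Sy_S&>\sum_S\big(y^p_S+y^{p'}_S\big)\\
&=(K-1)\big(v(y^p)+v(y^{p'})\big),
\end{align*}
a contradiction.
\end{proof}

Next, we consider algorithms of any kind.

\begin{thm}\label{thm.time}
The following hold for exact robust ED of $\mathcal M$, even with a time-independent price and with numerators and denominators bounded by a polynomial in $T$.
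\begin{itemize}
\item[i)] Fix $r\ge2$ and $0<\epsilon\le1$. An $O(T^{K-\epsilon})$-time algorithm would solve Max-SAT with $n$ variables and $n'$ clauses in time $2^{(1-\epsilon/K)n}{\rm poly}(n,n')$. Under SETH, no such algorithm exists.
\item[ii)] Under ETH, there is no algorithm with running time $F(r)\,T^{o(2^r)}$, for any function $F$.
\item[iii)] If $r$ is part of the input, the problem is strongly NP-hard, even when $r\le\log_2T$.
\end{itemize}
\end{thm}
\begin{proof}
Split the variables into $K$ groups of $\lceil n/K\rceil$, adding unused variables if needed. Let $N=2^{\lceil n/K\rceil}$, and let $p_j$ encode an assignment to group $j$. For a clause and an index $j$, the condition ``group $j$ is the first group that satisfies the clause'' is a conjunction of predicates on the separate groups. These $L=Kn'$ conjunctions sum to the number of satisfied clauses.

Let ${\rm OPT}$ be the Max-SAT optimum. By Lemma \ref{lem.spike} and Proposition \ref{prop.encode},
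\begin{align*}
\min_\pi J(\pi)=J_0-4(K-1)L-8\,{\rm OPT}.
\end{align*}
By \eqref{eq.T}, we have $T=O(K^2n'2^{n/K})$ with an absolute constant. The instance can be built in time $T\cdot{\rm poly}(n,n',K)$. This proves i).

An algorithm as in ii) would, for every $\delta>0$ and a sufficiently large fixed $r$, solve 3-SAT in time $2^{\delta n}{\rm poly}(n)$. This contradicts ETH. For iii), take $r=\lceil\log_2n\rceil+1$, where $n\ge2$. Then $N=2$ and $K<2n$, so the reduction takes polynomial time, and $r\le\log_2T$ by \eqref{eq.T}.
\end{proof}

\subsection{The Size of Exact Linear Programs}
For LPs, the complexity assumption can be removed. We need a nonnegative matrix whose rows are combinations of few conjunctions, but whose positive entries are hard to cover by rectangles.

Let $m\ge4$, $d=m^2$ and $q=2^h$, where $h\ge1$, and put $\Sigma=\mathbb F_2^h$. For $a,b\in\Sigma^d$, let $s(a,b)$ count the indices $i\in[d]$ with $\langle a_i,b_i\rangle=1$ over $\mathbb F_2$. Define
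\begin{align*}
M(a,b)=\prod_{j=0}^m\big(s(a,b)-jm\big)^2.
\end{align*}
An entry vanishes exactly when $m$ divides $s(a,b)$.

\begin{lem}\label{lem.rect}
If $M$ is a sum of $R$ nonnegative matrices of rank at most one, then $R\ge c_mq^{d-m}$, where $c_m>0$ depends only on $m$.
\end{lem}
\begin{proof}
The support of each summand is a rectangle $\mathcal A\times\mathcal B$ on which $M$ is positive. We bound the size of any nonempty rectangle of this kind.

Let $\tau=4d^2q$. Choose $I\subseteq[d]$ and $a^0,b^0\in\Sigma^I$ to maximize $\tau^{|I|}|\mathcal A'||\mathcal B'|$, where
\begin{align*}
\mathcal A'=\{a\in\mathcal A:a_I=a^0\},\quad
\mathcal B'=\{b\in\mathcal B:b_I=b^0\}.
\end{align*}
Draw $a\in\mathcal A'$ and $b\in\mathcal B'$ independently and uniformly. Put $D=[d]\setminus I$. For a nonempty $I'\subseteq D$, let $\mu,\nu$ be the distributions of $a_{I'},b_{I'}$. Maximality gives $\|\mu\|_\infty\|\nu\|_\infty\le\tau^{-|I'|}$.

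The matrix of signs $(-1)^{\langle a_{I'},b_{I'}\rangle}$ is a Hadamard matrix of order $q^{|I'|}$, so its spectral norm is $q^{|I'|/2}$. Since $\|\mu\|_2^2\le\|\mu\|_\infty$, and likewise for $\nu$, we obtain
\begin{align*}
\big|\mathbb E(-1)^{\langle a_{I'},b_{I'}\rangle}\big|\le(q/\tau)^{|I'|/2}=(2d)^{-|I'|}.
\end{align*}
The sum of these bounds over all nonempty $I'$ is at most $(1+\frac1{2d})^d-1<1$. By Fourier inversion, the vector $(\langle a_i,b_i\rangle)_{i\in D}$ takes every value in $\{0,1\}^D$ with positive probability.

Consequently, $s$ takes $|D|+1$ consecutive values on the rectangle. None is divisible by $m$, so $|D|<m$. Comparing the chosen $I$ with the empty set gives
\begin{align*}
|\mathcal A||\mathcal B|\le\tau^{|I|}q^{2|D|}\le(4d^2)^dq^{d+m}.
\end{align*}

For a uniform pair in $\Sigma^2$, the inner product is $1$ with probability at least $1/4$, and $0$ with probability at least $1/2$. Hence at least $2^{-d-1}q^{2d}$ entries have $s=1$. All of them are positive and must be covered, which proves the lemma.
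\end{proof}

\begin{thm}\label{thm.lp}
Fix $r\ge2$ and $\epsilon>0$. For all sufficiently large $T$, there is an instance for $\mathcal M$ with horizon $T$ on which every exact LP has size at least $T^{K-\epsilon}$.
\end{thm}
\begin{proof}
Let $m\ge4$ be a multiple of $K$, and put $k=2m+2\le d$. Split the coordinates of $b\in\Sigma^d$ into $K$ equal groups. This identifies $b$ with a tuple $p$, for $N=q^{d/K}$. As conjunctions, take the indicators of the events $b_I=b^0$, for all $I\subseteq[d]$ with $|I|=k$ and all $b^0\in\Sigma^I$. There are $L=\binom dkq^k$ of them, and $\sum_i\varphi_i(b)=\binom dk$ for every $b$. By \eqref{eq.T}, the instance fits in a horizon of $C_mq^{d/K+k}$ steps, where $C_m$ does not depend on $q$.

Fix $a$. The function $M(a,\cdot)$ is a polynomial of degree $k$ in the $d$ bits $\langle a_i,b_i\rangle$. Each monomial depends on at most $k$ coordinates of $b$, so we can write $M(a,b)=\sum_i\lambda_i(a)\varphi_i(b)$. Choose $C>\max_{i,a}|\lambda_i(a)|$, and set $\omega_i(a)=(C-\lambda_i(a))/(2C)\in[0,1]$. Then
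\begin{align*}
\Psi_{\omega(a)}(b)=\gamma_a+\frac4CM(a,b),
\end{align*}
where $\gamma_a$ does not depend on $b$.

Consider an exact LP of size $R$. Add the equations $\chi_e=0$ for all edges whose load is below the level of their step. This adds no inequality. The image of the new system is the convex hull $Q'$ of the points $(\chi^\pi,z)$ with $\pi$ admissible and $z\ge J(\pi)$.

Since $J_{\omega(a)}-J$ is linear in $\chi$, there is an affine function $H_a$ with
\begin{align*}
H_a(\chi^\pi,z)=z-J(\pi)+J_{\omega(a)}(\pi)-\gamma_a.
\end{align*}
By Proposition \ref{prop.encode} and $M\ge0$, this function is nonnegative on $Q'$. At the point $(\chi^{\pi_b},J(\pi_b))$, it equals $4M(a,b)/C$.

We now apply the argument of \cite{Yannakakis1991}. By Farkas' lemma, on the solution set of the LP, each $H_a$ is a nonnegative combination of the $R$ slacks and the constant $1$. For each $b$, evaluate these combinations at one solution that maps to $(\chi^{\pi_b},J(\pi_b))$. This writes $M$ as a sum of $R+1$ nonnegative matrices of rank at most one. Lemma \ref{lem.rect} gives
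\begin{align*}
R+1\ge c_mq^{m^2-m}.
\end{align*}

Finally, choose $m$ so large that
\begin{align*}
\frac{m^2-m}{m^2/K+2m+2}>K-\epsilon.
\end{align*}
Given a large $T$, take the largest power of two $q$ with $C_mq^{d/K+k}\le T$, and pad the horizon to length $T$. The last two displays imply $R\ge T^{K-\epsilon}$.
\end{proof}

The simplest use of two spikes is to give power and heat separate budgets. This case is already as hard as the general case $r=2$.

\begin{cor}\label{cor.chp}
Suppose that there are two sources, one affecting only power and the other affecting only heat. Then Theorems \ref{thm.list}, \ref{thm.time}(i) and \ref{thm.lp} hold with $K=2$.
\end{cor}
\begin{proof}
Here $\Sets=\{\{1\},\{2\}\}$. Take $\eta=0$, and move the demand and the spike of every test $(\{2\},c)$ from the power coordinate to the heat coordinate. The two outputs of $\mathcal M$ are equal, as are the two tariffs, so no schedule changes its cost.
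\end{proof}

\subsection{Discussion of the Bounds}
The exponential degree comes from spikes that can coincide. If the sources act on disjoint sets of coordinates, the last term of \eqref{eq.partition} is $\sum_j\alpha^\pi_{\{j\}}$, and $r$ thresholds suffice. If their size vectors are proportional, the balls add up to a single ball, and we return to \cite{Sharf2021}. For general sizes, each way of splitting the sources into two groups lets the scheduler divide its exposure between the groups. There are $2^{r-1}-1$ such splits, and the common total supplies one more free number.

\begin{rem}
The lower bounds concern exact solutions. Rounding each $W_S(e)$ up to a multiple of $\epsilon/r$ changes \eqref{eq.partition} by at most $\epsilon$. With the rounded values, Algorithm \ref{alg.main} solves only $O((1+W_{\max}/\epsilon)^K)$ shortest-path problems, where $W_{\max}=\max_{S,e}W_S(e)$. For fixed $r$ and fixed $W_{\max}/\epsilon$, the linear-time additive approximation of \cite{Sharf2021} therefore survives.
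\end{rem}

\begin{rem}
These are worst-case results. The fuel costs of $\mathcal M$ are synthetic, the demands are finely tuned, and the price $\Lambda$ grows polynomially with $T$. They do not show that measured demand profiles are difficult.
\end{rem}

\section{Conclusion}
We studied the robust dispatch of a fixed turbine with convex tariffs, when the uncertainty set is the sum of a box and $r$ weighted $\ell^1$-balls. For every fixed $r\ge2$, the optimal exponent of the horizon is $2^{r-1}$. This holds unconditionally for shortest-path decompositions and exact LPs, and under SETH for all exact algorithms. The approach of \cite{Sharf2021} thus remains polynomial for any fixed number of spikes, but each further spike doubles the degree.

When the number of states grows with the input, Algorithm \ref{alg.main} takes $O(|\E|^{K+1})$ operations, while our lower bounds have exponent $K$. We leave this gap open. In particular, our results do not decide whether the $O(|\E|^2)$ bound of \cite{Sharf2021} for one spike is optimal for turbines with many states.

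\end{document}
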